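# LIMITS ON THE SPEED OF DYKSTRA'S ITERATIVE *I*-PROJECTION PROCEDURE

Claude

*Autonomous unpublished manuscript*

Dykstra (1985) gave a cyclic procedure for finding the *I*-projection onto an intersection of $t$ convex sets. He advised reporting the average over a cycle, which appeared to converge much faster than the individual projections. For polyhedral sets and positive, convergent iterates, we show that the average is asymptotically no better than the last projection if $t\le3$, and gains at most a constant factor if $t\le 11$. For every $t\ge12$ there are linear sets for which it at least doubles the exponent of convergence.

We then consider the constraints that a table, divided by fixed positive weights, be monotone in each index. For positive two-way tables the procedure either stops or has an exact geometric rate, and stopping is decidable for rational weights and data. For one fixed three-way table of weights, stopping is undecidable, and the rate can fail to exist or be noncomputable.

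*Key words and phrases.* *I*-projections, iterative projections, cycle averages, isotonic regression, rate of convergence, undecidability.

**1. Introduction.** Let $\mathscr X$ be a finite set and write $I(p\|q)=\sum p\ln(p/q)$. Let $\mathscr E_1,\dots,\mathscr E_t$, $t\ge2$, be closed, convex sets of probability distributions on $\mathscr X$ with nonempty intersection $\mathscr E$. We denote the minimizers of $I(\cdot\|s)$ over $\mathscr E_i$ and $\mathscr E$ by $\pi_i(s)$ and $\pi(s)$. Throughout, the given distribution $r$ is strictly positive and each $\mathscr E_i$ contains a strictly positive distribution. The solution $\pi(r)$ may have zeros.

THEOREM 1.1 (Csiszár, 1975). *If $s$ is positive, then $\pi_i(s)$ is positive, and it is the only positive $q\in\mathscr E_i$ such that*

$$\textstyle\sum (p-q)\ln(q/s)\ge0\quad\text{for all }p\in\mathscr E_i. \tag{1.1}$$

The procedure of Dykstra (1985) starts from $p_{1,0}=r$ and $\ell_{0,i}=0$, and sets

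$$p_{n,i}=\pi_i(p_{n,i-1}e^{-\ell_{n-1,i}}),\qquad \ell_{n,i}=\ell_{n-1,i}+\ln(p_{n,i}/p_{n,i-1}),\qquad p_{n+1,0}=p_{n,t}. \tag{1.2}$$

For linear sets the corrections $\ell_{n,i}$ have no effect. Dykstra proved that $p_{n,i}\to\pi(r)$ under a side condition, and Bauschke and Lewis (2000) proved this whenever $\mathscr E$ contains a positive distribution. We ask how much can be added about speed.

Dykstra's own suggestion was to use the cycle average

$$\bar p_n=t^{-1}\textstyle\sum_{i=1}^t p_{n,i}.$$

We know of no earlier analysis of its speed. In Section 2 we show that, for polyhedral sets, twelve is the least number of sets for which it can improve the order of convergence. With three sets, as in Dykstra's analysis of the vision data, it is asymptotically no better than $p_{n,3}$.

One might instead hope for the exact rate of the iterates, or for a criterion that they reach the solution in finitely many cycles. For least squares projections onto half-spaces, Deutsch and Hundal (1994) proved a geometric upper bound. For two sets, Bauschke, Burachik, Herman and Kaya (2020) gave sufficient conditions for finite convergence and examples of long stalling.

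In Sections 3 and 4 we study the constraints of Dykstra's $2\times2$ example on larger, weighted tables. Both hopes are met for two-way tables, and both fail for three-way tables. It is known that piecewise linear recursions can simulate machines (Siegelmann and Sontag, 1995; Blondel, Bournez, Koiran and Tsitsiklis, 2001), and we borrow that idea. The new step is to realize every recursion $v\mapsto(Wv)^+$, with $W$ rational, by monotone smoothing of rows, columns and layers.

We write $a_n\asymp b_n$ if each side is at most a constant multiple of the other, uniformly in $n$.

**2. The cycle average.** Call vectors $e_1,\dots,e_t$ in a Euclidean space a *chain* if

$$|e_i|^2\le\langle e_{i-1},e_i\rangle,\qquad 2\le i\le t.$$

Their lengths are then nonincreasing. Let $\bar e$ be their mean.

LEMMA 2.1. *A chain satisfies $|\bar e|\ge|e_t|$ if $t\le3$, and $|\bar e|\ge|e_1|/13000$ if $t\le11$.*

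PROOF. If $e_2=0$, all later terms vanish and both claims are clear. So let $|e_2|=1$. For $t=2$ we have $\langle e_2,e_1+e_2\rangle\ge2$. For $t=3$ we have $\langle e_2,e_1+e_2+e_3\rangle\ge2+|e_3|^2\ge3|e_3|$.

For the second claim we use a sum of squares, in the manner of Drori and Teboulle (2014). Append zeros to make eleven terms. Put $u=-e_2$ and $v_k=e_{12-k}$, so that $|v_k|^2\le\langle v_k,v_{k+1}\rangle$. Take the following exact values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $b_k$ | 1 | 1.5 | 1.86 | 2.15 | 2.41 | 2.67 | 2.97 | 3.43 | 4.63 |
| $c_k$ | .104 | .136 | .150 | .163 | .183 | .222 | .321 | .712 | |

Let $a_1=0$ and $a_{k+1}=(b_{k+1}-1)^2/(4c_k)$. Direct calculation gives

$$4a_kc_k\le b_k(2b_{k+1}-2-b_k)\quad(1\le k\le8),\qquad a_9\le b_9,\qquad \textstyle\sum c_k=1.991. \tag{2.1}$$

Expand $|b_kv_k-(b_{k+1}-1)v_{k+1}-2c_ku|^2/(4c_k)\ge0$, and use the chain inequality and (2.1). This gives

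$$a_k|v_k|^2+b_k\langle u,v_k\rangle+\langle u,v_{k+1}\rangle\le a_{k+1}|v_{k+1}|^2+b_{k+1}\langle u,v_{k+1}\rangle+c_k .$$

Summing over $k\le8$, and noting that $\langle u,v_9\rangle\le-|v_9|^2$, we obtain

$$\langle u,v_1+\dots+v_9\rangle\le(a_9-b_9)|v_9|^2+1.991\le1.991.$$

Thus $\sigma=\sum e_i$ satisfies $|\sigma|\ge\langle e_2,\sigma\rangle\ge2-1.991=.009$. Hence $|e_1|\le|\sigma|+10\le1113|\sigma|\le13000|\bar e|$. ∎

THEOREM 2.1. *Suppose the $\mathscr E_i$ are polyhedra and $p_{n,i}\to p$ for every $i$.*

(a) *If $t\le3$, then $I(p\|\bar p_n)\ge(1-o(1))\,I(p\|p_{n,t})$.*

(b) *If $t\le11$, then $I(p\|\bar p_n)\ge10^{-9}\max_i I(p\|p_{n,i})$ for all large $n$.*

PROOF. By (1.1), $p_{n,i}$ lies in the face of $\mathscr E_i$ on which $q\mapsto\sum q\,\ell_{n,i}$ is least. There are finitely many faces and they are closed, so for large $n$ this face contains $p$. For large $n$, therefore,

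$$\textstyle\sum(p_{n,i}-p)\ell_{n,i}=0\quad\text{and}\quad\sum(p_{n,i}-p)\ell_{n-1,i}\ge0.$$

Subtracting, we find

$$\textstyle\sum(p_{n,i}-p)\ln(p_{n,i}/p_{n,i-1})\le0. \tag{2.2}$$

Let $f(q)$ be the vector equal to $(q-p)/\sqrt p$ where $p>0$, and to $\sqrt{2q}$ where $p=0$. As $q\to p$,

$$I(p\|q)=\sum_{p>0}\Big[p\ln\frac pq+q-p\Big]+\sum_{p=0}q=\big(\tfrac12+o(1)\big)|f(q)|^2. \tag{2.3}$$

Write $f_{n,i}=f(p_{n,i})$ and $M_n=\max_i|f_{n,i}|$. In (2.2), apply the mean value theorem to the logarithm where $p>0$, and the inequality $a\ln(a/b)\ge2a-2\sqrt{ab}$ where $p=0$. The result is

$$\langle f_{n,i},f_{n,i}-f_{n,i-1}\rangle\le o(M_n^2),\qquad 2\le i\le t. \tag{2.4}$$

Also $|f(\bar p_n)|\ge|t^{-1}\sum_i f_{n,i}|$, by concavity of the square root.

Cycles with $M_n=0$ satisfy both assertions. If an assertion fails along a subsequence, we may assume that $f_{n,i}/M_n\to e_i$ along it. By (2.4) the $e_i$ form a chain, and so $|e_1|=1$. By (2.3), failure of (b) gives $|\bar e|^2\le10^{-9}$, contrary to Lemma 2.1. Failure of (a) gives $|\bar e|^2\le(1-\delta)|e_t|^2$ for some $\delta>0$. This is also impossible, since the lemma gives $\bar e\ne0$ and $|\bar e|\ge|e_t|$. ∎

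We have not optimized the constant in (b). The numbers three and eleven, however, cannot be increased.

THEOREM 2.2. *Let $p$ be the uniform distribution on three points. In each case below there are linear sets with $\mathscr E=\{p\}$, and a positive $r$, having the stated property.*

(a) *For $t=4$: the ratio $I(p\|\bar p_n)/I(p\|p_{n,4})$ has a limit less than one.*

(b) *For any $t\ge12$: there is $0<\rho<1$ such that $I(p\|p_{n,i})\asymp\rho^n$ for every $i$, while $I(p\|\bar p_n)=O(\rho^{2n})$.*

PROOF. Identify the plane of vectors with sum zero isometrically with $\mathbb C$. Suppose that $e_1,\dots,e_t$ are nonzero and not all parallel, that $e_i$ is the orthogonal projection of $e_{i-1}$ onto $\mathbb Re_i$, and that $\langle e_t,e_1\rangle\ne0$. The projection of $e_t$ onto $\mathbb Re_1$ is then $\mu e_1$, with $0<|\mu|<1$.

Let $\mathscr E_i$ consist of the distributions in $p+\mathbb Re_i$. Then $\pi_i(q)=p+ae_i$, where $a$ solves $\sum e_i\ln((p+ae_i)/q)=0$. By the implicit function theorem, $\pi_i$ is smooth near $p$, and its derivative at $p$ is the orthogonal projection onto $\mathbb Re_i$. Start from $r=p+a_1e_1$ with $a_1\ne0$ small. As the corrections have no effect,

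$$p_{n,i}=p+a_ne_i+O(a_n^2),\qquad \bar p_n=p+a_n\bar e+O(a_n^2),\qquad a_{n+1}=\mu a_n+O(a_n^2).$$

Thus $|a_n|\asymp|\mu|^n$. By (2.3), it suffices to arrange $|\bar e|<|e_4|$ in (a) and $\bar e=0$ in (b).

For (a), give the $e_i$ the arguments $-5\phi,0,2\phi,3\phi$, with $\phi$ small and $|e_4|=1$. Their lengths are $1+15\phi^2$, $1+\frac52\phi^2$, $1+\frac12\phi^2$ and $1$, up to $O(\phi^4)$. Hence $\sum e_i=4-\phi^2+O(\phi^3)$, as required.

For (b), let $0\le s\le1$ and put

$$e_2=1,\qquad e_j=\frac{e_{j-1}}{1-\mathrm i s\tau_j},\qquad(\tau_3,\dots,\tau_t)=(1,\tfrac12,\tfrac12,\tfrac13,\tfrac13,\tfrac13,0,\dots,0).$$

Each step is an orthogonal projection. Let $\sigma=e_2+\dots+e_t$. At $s=0$ we have $\operatorname{Re}\sigma=t-1$, while at $s=1$

$$\operatorname{Re}\sigma=1+.5+.2-.08-.24-.36-.432(t-7)\le-1.14 .$$

Choose $s$ with $\operatorname{Re}\sigma=-1$ and put $e_1=-\sigma$. Then $e_1$ projects to $e_2$, and $\bar e=0$. The arguments of $e_2,\dots,e_t$ are nondecreasing and lie in $[0,\pi)$. Hence $\pi/2<\arg\sigma\le\arg e_t<\pi$, which shows that $\langle e_t,e_1\rangle\ne0$. ∎

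**3. Monotone tables.** Now let $\mathscr X$ be a product of $t$ finite, totally ordered sets, and let $w$ be a positive distribution on it. Let $K_i$ be the cone of functions which are nondecreasing in the $i$th index, and put

$$\mathscr E_i=\{p:\ p/w\in K_i\}. \tag{3.1}$$

Up to reversing the orders, Dykstra's example is the $2\times2$ case with $w$ uniform. We say that the procedure *stops* if $p_{n,i}=\pi(r)$ for all $i$ and all large $n$.

We use the inner product $\langle x,y\rangle=\sum wxy$, and write $P_i$ for the least squares projection onto $K_i$. Recall that $x=P_i(x+y)$ if and only if

$$x\in K_i,\qquad y\in K_i^*,\qquad\langle x,y\rangle=0. \tag{3.2}$$

Here $y$ belongs to the polar cone $K_i^*$ if and only if, on every line in direction $i$, the initial partial sums of $wy$ are nonnegative and the total is zero.

The following reduction is standard in isotonic regression (see Barlow et al., 1972). If $x=P_ig$, then $x\pm\delta e^x\in K_i$ for small $\delta$, so $\langle e^x,g-x\rangle=0$. It follows from (1.1) that $\pi_i(we^g)\propto we^{x}$. The same argument applies to $\bigcap K_i$. Since $P_i$ commutes with adding constants, for $r\propto we^g$ we have $p_{n,i}\propto we^{x_{n,i}}$, where

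$$x_{n,i}=P_i(x_{n,i-1}+y_{n-1,i}),\qquad y_{n,i}=y_{n-1,i}+x_{n,i-1}-x_{n,i}, \tag{3.3}$$

with $x_{1,0}=g$, $y_{0,i}=0$ and $x_{n+1,0}=x_{n,t}$.

This is the algorithm of Dykstra and Robertson (1982). By Dykstra (1983), $x_{n,i}$ tends to the projection $x^*$ of $g$ onto $\bigcap K_i$. All these functions have the same weighted mean, so

$$I(\pi(r)\|p_{n,i})\asymp|x_{n,i}-x^*|^2. \tag{3.4}$$

The next proof uses a dichotomy of Luke, Teboulle and Thao (2020), whose short proof we include, and the critical angles between two cones (cf. Tenenhaus, 1988).

THEOREM 3.1. *Let $t=2$ in* (3.1). *Either the procedure stops, or $I(\pi(r)\|p_{n,i})^{1/n}$ tends to a member of a finite subset of $(0,1)$ which depends only on $w$. These numbers are algebraic if $w$ is rational. For rational $w$ and $r$, one can decide whether the procedure stops.*

PROOF. Let $N_i=\{y\in K_i^*:\langle y,x^*\rangle=0\}$. From some cycle $n_0$ on, every defining inequality which is strict at $x^*$ is strict at the iterates. Then $y_{n,i}\in N_i$.

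Now $y_{n,1}$ is the point of $K_1^*$ nearest to $g-y_{n-1,2}$. For $n\ge n_0$ it is therefore the point of $N_1$ nearest to $g-x^*-y_{n-1,2}$, and similarly for $y_{n,2}$. Thus

$$z_0=y_{n_0,1},\qquad z_1=g-x^*-y_{n_0,2},\qquad z_2=y_{n_0+1,1},\ \dots$$

are alternating projections between the polyhedra $C_1=N_1$ and $C_2=g-x^*-N_2$. These meet, since $g-x^*\in N_1+N_2$. The successive differences $z_j-z_{j+1}$ are, up to sign, the successive errors $x_{n,i}-x^*$.

Suppose $z_{j+1}\in C_1\cap C_2$ for some $j\ge1$, and take this point as origin. The projection inequalities at $z_j$ and $z_{j+1}$ give $|z_j|^2\le\langle z_{j-1},z_j\rangle\le0$, so $z_j=z_{j+1}$. Hence the procedure stops if and only if $z_1=z_2$.

For rational $w$ and $r$, take $g=\ln(r/w)$. The entries of $x^*$ and of the iterates are maxima of minima of weighted averages. They are therefore rational combinations of logarithms of rationals, and can be computed and compared exactly.

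It remains to find $n_0$. The nearest point description of $y_{n,i}$ shows that $|x_{n,i}|$ never increases. Also $\langle x_{n,i}-x^*,x^*\rangle\ge0$, because $g-x_{n,i}\in K_1^*+K_2^*$ and $g-x^*\perp x^*$. Thus $|x_{n,i}|^2-|x^*|^2$ bounds all later squared errors. It tends to zero, so running the procedure yields a valid $n_0$.

Suppose now that the procedure does not stop. The $z_j$ converge to a point of $C_1\cap C_2$, which we take as origin. For large $j$ they are nonzero alternating projections between the tangent cones $\Gamma_1,\Gamma_2$ at that point. Then

$$|z_{j+2}|\ge\langle z_{j+1},z_j\rangle/|z_j|=|z_{j+1}|^2/|z_j|,$$

so $|z_{j+1}|/|z_j|$ increases to some $c\in(0,1]$. Let $u$ be a limit point of $z_{2j}/|z_{2j}|$. It projects onto $\Gamma_2$ as $cu'$ with $|u'|=1$. The projection of $u'$ onto $\Gamma_1$ has length $c=\langle u,u'\rangle$, and so equals $cu$.

For $v\in\Gamma_1\cap\Gamma_2$, the numbers $\langle z_j,v\rangle$ eventually increase to zero, so $\langle u,v\rangle\le0$. Hence $u\notin\Gamma_2$ and $c<1$. Moreover, $c^2$ is an eigenvalue of the product of the orthogonal projections onto the spans of a face of $\Gamma_1$ and a face of $\Gamma_2$. These are spans of faces of $K_1^*$ and $K_2^*$. There are finitely many of them, and they are rational if $w$ is. Finally $|z_j-z_{j+1}|\asymp|z_j|$, so by (3.4) the required limit is $c^4$. ∎

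**4. An example.** With a third index these conclusions fail. For a square matrix $W$, let $F(v)=(Wv)^+$, the positive part being taken in each coordinate.

THEOREM 4.1. *For every rational $d\times d$ matrix $W$ there are a positive rational three-way table $w$ and a rational $\varepsilon>0$ with the following property. From any nonnegative rational $v$ one can compute a positive rational $r$ such that, for the sets* (3.1), *$\pi(r)=w$ and*

$$I(w\|p_{n,i})\asymp\varepsilon^{2k}|F^k(v)|^2,\qquad k=\lfloor(n-1)/3\rfloor,\quad n\ge2,\quad i=1,2,3. \tag{4.1}$$

PROOF. We rewrite the iteration of $F$ as a complementarity recursion, choose weights which realize its linear part, and then choose the data.

*Step 1: the recursion.* Let $\tau$ be the reciprocal of a large even integer. Put $\eta=\tau^{12}$ and $\varepsilon=\tau^{13}$, and let $\Omega$ be the $d\times d$ matrix of ones. Define

$$G_0=\mathrm{Id},\quad G_1=\tau^2\Omega,\quad G_2=\varepsilon W-2\eta\Omega,\quad G_3=-2\eta\Omega,\quad G_4=-\eta\Omega,\quad G_5=0.$$

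Set $\lambda_{3k-2}=\varepsilon^kF^k(v)$ for $k\ge0$, and $\lambda_n=0$ for all other integers $n$. If $\tau$ is small, depending only on $W$, then

$$|\lambda_{3k+1}|_1\le\eta|\lambda_{3k-2}|_1,\qquad k\ge0. \tag{4.2}$$

With $\delta_n=\lambda_n-\lambda_{n-1}$, define $\xi_n=(\xi_n^0,\dots,\xi_n^4)\in\mathbb R^{5d}$ for $n\ge1$ by

$$\xi_n^0=\textstyle\sum_{j=0}^4G_j\delta_{n-j},\qquad \xi_n^j=\tau^{3j}\delta_{n-j}\quad(1\le j\le4).$$

Written out,

$$\xi_n^0=\lambda_n-(G_0-G_1)\lambda_{n-1}-(G_1-G_2)\lambda_{n-2}-\varepsilon W\lambda_{n-3}+\eta\Omega(\lambda_{n-4}+\lambda_{n-5}).$$

If $n\equiv1\pmod3$, then $\lambda_n$ and $\xi_n^0$ are the positive and negative parts of $\varepsilon W\lambda_{n-3}$. Otherwise $\lambda_n=0$, and $\xi_n^0\ge0$ by (4.2), because the entries of $G_0-G_1$ and $G_1-G_2$ are at most one. In all cases

$$\lambda_n\ge0,\qquad\xi_n^0\ge0,\qquad\lambda_n^{\mathsf T}\xi_n^0=0. \tag{4.3}$$

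Regard $\lambda_n$ as a vector in $\mathbb R^{5d}$ by appending zeros. Substitution shows that

$$\xi_{n+1}=T\xi_n+\lambda_{n+1}-\lambda_n, \tag{4.4}$$

where

$$\begin{aligned}(T\xi)^0&=G_1\xi^0+\textstyle\sum_{j=1}^4\tau^{-3j}(G_{j+1}-G_1G_j)\xi^j,\\ (T\xi)^1&=\tau^3\xi^0-\textstyle\sum_{j=1}^4\tau^{3-3j}G_j\xi^j,\\ (T\xi)^{j+1}&=\tau^3\xi^j\qquad(1\le j\le3).\end{aligned}$$

Let $T_0$ have $G_1$ as its upper left block and zeros elsewhere. Let $D$ be diagonal, with its first $d$ entries $\tau^2$ and the rest one, and let $\kappa=1/(20d)$. The first $d$ columns of $T-T_0$ are $O(\tau^3)$ and the others are $O(\tau)$. Hence

$$T=T_0+\kappa^2RD\quad\text{with }R=O(\tau).$$

Fix $\tau$ so small that, in addition, $\sum|R_{uu'}|<\frac12$ and the integer $L=1/(2\tau^2)$ is at least $d$.

The vector $\xi_n$ is an invertible linear image of $(\delta_n,\dots,\delta_{n-4})$, and at least one of $\lambda_n,\dots,\lambda_{n-5}$ is zero. With (4.2) this gives

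$$|\xi_n|\asymp\max_{0\le j\le5}|\lambda_{n-j}|\asymp\varepsilon^k|F^k(v)|,\qquad k=\lfloor(n-1)/3\rfloor. \tag{4.5}$$

*Step 2: the weights.* The three indices of the table are the strings

$$(S,S_1,\alpha,\alpha'),\qquad(S_2,J,\beta_0,\beta,\beta'),\qquad(S_3,\gamma_0,\gamma,\gamma'),$$

each ordered lexicographically. Here $J\in\{1,\dots,L\}$, the symbols $\alpha,\alpha',\beta,\beta',\gamma,\gamma'$ range over $\{-1,1\}^{5d}$, and the others are single signs. For $1\le u\le5d$ put

$$V_u=\alpha'_u\gamma_u,\qquad Y_u=\alpha_u\beta'_u,\qquad Z_u=\begin{cases}S\beta_0\gamma_0\,1\{J=u\},&u\le d,\\ \beta_u\gamma'_u,&u>d.\end{cases}$$

Define

$$w=|\mathscr X|^{-1}\big(1+\kappa V^{\mathsf T}Z+\kappa Y^{\mathsf T}V+Z^{\mathsf T}RY\big). \tag{4.6}$$

This is positive and rational. Each nonconstant term contains, to the first power, one of the $\alpha$ or $\alpha'$ signs, a sign of the second index and a sign of the third. So $w$ is a distribution, and all lines in a given direction have equal weight. So do the halves $S=-1$ and $S=1$ of the lines in direction 1.

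Let $Q_2$ and $Q_3$ denote weighted averaging over lines in directions 2 and 3, and let $Q_0$ denote weighted averaging over the half-lines just described. Multiply by (4.6) and discard every term in which an averaged sign occurs to an odd power. We obtain

$$Q_2Z_u=\begin{cases}\kappa V_u/L,&u\le d,\\ \kappa V_u,&u>d,\end{cases}\qquad Q_3V_u=\kappa Y_u,\qquad Q_0Y_u=\sum_{u'}R_{u'u}Z_{u'}.$$

In the same way, $Q_2(S\,1\{J=u\})=S/L$ and $Q_3S=Q_0S=S$.

For $u\le d$, let $\chi_u$ be the indicator of $\{J=u,\ \beta_0\gamma_0=1\}$. Call a line in direction 1 *special* if some $\chi_u$ equals one on it. Let $Q_1$ average over each half of a special line, and over the whole of every other line in direction 1. For $\xi\in\mathbb R^{5d}$ with coordinates $\xi(u)$, define

$$X(\xi)=\sum_{u\le d}\xi(u)S\chi_u+\sum_{u>d}\xi(u)Z_u.$$

Since $2S\chi_u=S\,1\{J=u\}+Z_u$, the formulas above give

$$Q_3Q_2X(\xi)=\tau^2\Big(\sum_{u\le d}\xi(u)\Big)S+\kappa^2Y^{\mathsf T}D\xi. \tag{4.7}$$

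Applying $Q_0$ replaces $Y^{\mathsf T}$ by $Z^{\mathsf T}R$. Where $\chi_u=1$ we have $Z_u=S$, and the other $Z_{u'}$ with $u'\le d$ vanish. On lines which are not special, the terms containing $S$ average to zero. Hence

$$Q_1Q_3Q_2X(\xi)=X(T\xi). \tag{4.8}$$

*Step 3: the data.* Let $h_2=-S_2$ and $h_3=-S_3$. Let $h_1=-S_1$ on special lines and $h_1=-S$ elsewhere. On each line in direction $i$, the total of $wh_i$ is zero. Its nonempty proper initial sums are strictly positive, except for a zero at the midpoint of each special line. For a large integer $H$, take

$$g=H(h_1+h_2+h_3)+X(\xi_1-\lambda_1).$$

We claim that the iterates (3.3) are

$$x_{n,1}=X(\xi_n),\qquad x_{n,2}=Q_2X(\xi_n),\qquad x_{n,3}=Q_3Q_2X(\xi_n), \tag{4.9}$$

except that $H(h_2+h_3)$ is added to $x_{1,1}$ and $Hh_3$ is added to $x_{1,2}$. Define $y_{n,i}$ from these functions by the second equation of (3.3). It suffices to check (3.2) for each pair $x_{n,i},y_{n,i}$.

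By (4.3), $x_{n,i}\in K_i$. Summing the increments of $y_{n,i}$, and using (4.4) and (4.8), we get

$$Q_1y_{n,1}=-X(\lambda_n),\qquad Q_2y_{n,2}=0,\qquad Q_3y_{n,3}=0.$$

Thus $wy_{n,i}$ has total zero on every line in direction $i$. By (4.3), $\langle x_{n,i},y_{n,i}\rangle=0$, and the initial sums of $wy_{n,1}$ at the midpoints of special lines are nonnegative.

The functions $y_{n,i}-Hh_i$ do not depend on $H$. By (4.2) they are bounded uniformly in $n$, by a number computable from $v$. A computable choice of $H$ therefore makes all the other proper initial sums positive. So $y_{n,i}\in K_i^*$, and the claim follows.

Thus $x^*=0$ and $\pi(r)=w$. The map (4.7) is injective, since $S$ and the $Y_u$ are linearly independent. Hence all three maps in (4.9) are injective, and $|x_{n,i}|\asymp|\xi_n|$ for $n\ge2$.

Finally, choose a positive integer $N$ for which $Ng$ is integer valued, and let $r\propto w2^{Ng}$. This $r$ is rational, and its iterates (3.3) are those above multiplied by $N\ln2$. Now (4.1) follows from (3.4) and (4.5). ∎

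COROLLARY 4.1. *There is a fixed positive rational three-way table $w$ such that, for the sets* (3.1) *and positive rational $r$:*

(a) *No algorithm decides from $r$ whether the procedure stops. No computable function of $r$ bounds the number of cycles needed in the cases where it does stop.*

(b) *For some $r$, the sequence $I(\pi(r)\|p_{n,3})^{1/n}$ has no limit.*

(c) *For some $r$, it has a limit which is not a computable number.*

*Parts* (b) *and* (c) *also hold with $\bar p_n$ in place of $p_{n,3}$.*

PROOF. Consider a machine with finitely many states and counters. A *case* specifies the state and which counters are zero. In each case the machine either halts, or chooses a new state and changes each counter by at most one, keeping it nonnegative. Some cases are *marked*. Let $\nu(s)$ be the number of marked steps among the first $s$.

At scale $h>0$, we encode a configuration by $(q,x)$. Here $q$ is $h$ times the indicator vector of the state, and $x_j=h2^{-n_j}$, where $n_j$ is the value of counter $j$. Note that $h$ is the sum of the entries of $q$. One step of the machine is carried out by three maps, each the positive part of a rational linear map.

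1. Copy $(q,x)$ and form $z_j=(2x_j-h)^+$. This is $h$ if $n_j=0$, and zero otherwise.
2. For each case, with state $a$ and set $B$ of zero counters, let
$$m=h-q_a+\textstyle\sum_{j\in B}(h-z_j)+\sum_{j\notin B}z_j.$$
Form $(h-m)^+$ and all the $(x_j-m)^+$. We have $m=0$ in the current case and $m\ge h$ in the others. The output is therefore $(h,x)$ for the current case and zero for the rest.
3. Assemble the next configuration linearly from these outputs. Multiply it by two in a marked case, and by zero in a halting case.

Arrange the three matrices cyclically as blocks of $W$. Let $v$ hold the initial configuration, at scale one, in the first block and zeros elsewhere. Then $F^k(v)$ eventually vanishes if and only if the machine halts. If it does not halt, $|F^k(v)|\asymp2^{\nu(\lfloor k/3\rfloor)}$, and (4.1) gives

$$\frac1n\ln I(w\|p_{n,i})=\frac23\ln\varepsilon+\frac{2\ln2}{9}\cdot\frac{\nu(s)}s+o(1),\qquad s=\Big\lfloor\frac{n-1}9\Big\rfloor. \tag{4.10}$$

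We apply this to the union of three machines, selected by the initial state.

The first has an undecidable halting problem (Minsky, 1967). This proves the first part of (a). By (4.1), a computable bound on the number of cycles would give a computable bound on its halting time, which proves the second part.

The second machine repeatedly doubles a counter, and marks all the steps of alternate rounds. The lengths of the rounds grow geometrically, so $\nu(s)/s$ has no limit. This proves (b).

For the third, take a computable sequence of rationals $a_j\in[0,1]$ with a noncomputable limit $a$ (Specker, 1949). Two programs run simultaneously on separate counters. One repeats a block of $u$ marked and $u'$ unmarked steps, with bounded overhead, by moving two counters to and from spare ones. The other, at stage $j$, computes a new pair with $u/(u+u')=a_j$ and $u+u'\ge j$. It waits at least $j(u+u')$ steps, and then hands the pair over at the end of a block.

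The block in progress at time $s$ has length $o(s)$, and the proportions of marked steps in successive blocks tend to $a$. Hence $\nu(s)/s\to a$, and (c) follows from (4.10).

Finally, Theorem 2.1(a) bounds $I(w\|\bar p_n)$ below, and convexity bounds it above by $\max_iI(w\|p_{n,i})$. So (4.10) holds for $\bar p_n$ as well. ∎

The errors in this example still decrease at least geometrically; it is their exact behavior that cannot be computed. The construction uses a large table and nonuniform weights. We do not know whether Corollary 4.1 can hold with $w$ uniform.
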